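# A Sharp Energy Inequality and a Converse Theorem for Multivariate Ridge Analysis with Long Morse Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet ridge analysis is known to recover a signal that is assumed to be a slowly modulated oscillation. Here the reverse inference is justified for arbitrary finite-energy signals with any number of channels. For generalized Morse wavelets with $\beta\gamma\ge1$ and with $\beta/\gamma$ above an absolute constant, the energy of the wavelet transform along any scale curve is shown never to exceed that of the analytic signal. This inequality is sharp, and it fails when $\beta<(5\gamma-6)/9$. For the same long wavelets, the energy missed by the ridge within a fixed frequency band is bounded above and below by the smallest penalized misfit of a complex-valued modulated oscillation. The penalty is built from the joint instantaneous bandwidth, the joint instantaneous curvature, and their third-order relative. The constants depend only on the ratio of the band edges, and the lower bound allows the oscillation an extra octave on either side. A least-squares version of the equivalence is proved for several separated oscillations and for every Morse wavelet with $\beta\gamma\ge1$.

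## I. Introduction

A strong ridge in a wavelet transform is routinely read as evidence of an oscillation. In oceanography, for instance, a ridge in the transform of a float trajectory is converted into the size, shape, and period of a vortex. The multivariate method used for this purpose is due to Lilly and Olhede [1]. They showed that if a signal is a modulated multivariate oscillation, then the ridge recovers it, with a leading-order bias set by the joint instantaneous curvature.

The theory of ridges runs from the model to the ridge. This is true of the asymptotic analysis of [2], the perturbation expansions of [1], [3], the error bounds for synchrosqueezing [4], and the recent studies of ridges under noise [5] and interference [6]. An analyst needs the opposite implication, since the ridge is observed and the model is in doubt. A related question is whether a maximization performed separately at each time can compete with a global fit. Penalized global fits have been proposed in [4], [7]–[9], but they generally lead to nonconvex problems.

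This paper addresses both questions with no assumption on the signal beyond finite energy. For generalized Morse wavelets with $\beta\gamma\ge1$ and $\beta/\gamma$ sufficiently large, the maximum of the transform over all scales is shown to be an operator of norm exactly one (Theorem 1). The energy that a ridge misses is therefore nonnegative. Within a fixed band, it is equivalent to the minimum of a penalized fit by modulated oscillations, up to constants and a widening of the band (Theorem 2). Thus the ridge captures nearly all the energy when, and only when, the signal is close to a weakly modulated oscillation. If the maximum over scale is replaced by a least-squares fit across scale, the equivalence extends to several separated oscillations and to all Morse wavelets with $\beta\gamma\ge1$ (Theorem 3). No constant depends on the number of channels. We are not aware of earlier results of these kinds for ridge analysis.

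Several known ideas are used. Bounding a maximum over scale by a Mellin transform is the method of [10]. It gives the constant one for the lognormal wavelet, but a larger constant for every Morse wavelet. The main new step shows that the excess is, to first order, a total time derivative. This is done with a storage function in the sense of [11], evaluated at a reassigned frequency [12]. The linking of local tones into tracks follows [13], the use of divided differences follows [14], and the form of the equivalence is that of the $K$-functional theorems of approximation theory [15].

Section II gives the background and states the problem. The energy inequality is proved in Section III and the converse theorems in Section IV, with consequences drawn in Section V. The longer derivations are in the appendices.

## II. Background

This section recalls the signal model and the ridge method of [1], and introduces a measure of the distance from an arbitrary signal to that model.

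### A. Fundamentals

Throughout, $x(t)\in\mathbb C^N$ is the analytic part of a real square-integrable signal, so its Fourier transform $X(\omega)$ vanishes for $\omega<0$. The Euclidean norm is $|\cdot|$, and $\|x\|^2=\int|x|^2dt$ is the energy.

For a smooth complex signal $z$, at times when $z\neq0$, the *joint instantaneous frequency* and the *intrinsic deviation vectors* are

$$\omega_z=\frac{\Im\{z^Hz'\}}{|z|^2},\qquad \tilde z_q(t)=\frac{\partial^q}{\partial\tau^q}\Big[e^{-i\omega_z(t)\tau}z(t+\tau)\Big]_{\tau=0}.\tag{1}$$

The joint instantaneous bandwidth is $|\tilde z_1|/|z|$, and the joint instantaneous curvature is $|\tilde z_2|/|z|$. It is shown in [1, Sec. III-D], without use of analyticity, that $z^H\tilde z_1=|z|\,|z|'$ and $\Im\{z^H\tilde z_2\}=|z|^2\omega_z'$. Hence

$$\big||z|'\big|\le|\tilde z_1|,\qquad |z|\,|\omega_z'|\le|\tilde z_2|.\tag{2}$$

A modulated oscillation with stability level $\delta$ satisfies

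$$|\tilde z_q|\le(\delta\omega_z)^q|z|,\qquad q=1,2,3,\tag{3}$$

where the third condition is expressed in [1] through a Taylor remainder.

### B. Wavelets and Ridges

The generalized Morse wavelet is proportional to $\omega^\beta e^{-\omega^\gamma}$ for $\omega>0$. Its duration is $P=\sqrt{\beta\gamma}$, and we put $\epsilon=\sqrt{\gamma/\beta}$. Label each scale by the frequency $\zeta$ at which the rescaled wavelet peaks. With the normalization of [1], the wavelet transform is

$$w(t,\zeta)=\frac1{2\pi}\int_0^\infty p\big(P\log(\omega/\zeta)\big)X(\omega)e^{i\omega t}d\omega,\tag{4}$$

in which the *profile* $p=p_\epsilon$ is

$$p_\epsilon(u)=\exp\Big(-\frac{e^{\epsilon u}-1-\epsilon u}{\epsilon^2}\Big),\qquad p_0(u)=e^{-u^2/2}.\tag{5}$$

The limit $\epsilon=0$ is the lognormal wavelet [16], which is included in all that follows. For fixed $\gamma$, a long wavelet has small $\epsilon=\gamma/P$.

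A *curve* is any positive measurable function $\zeta(t)$. The estimate along a curve, and its *energy deficit*, are

$$\hat x_\zeta(t)=w(t,\zeta(t)),\qquad \Delta(x,\zeta)=\|x\|^2-\|\hat x_\zeta\|^2.\tag{6}$$

For a band $I=[\omega_-,\omega_+]$ with $\omega_->0$, the *ridge in $I$* is the curve given by the smallest maximizer of $|w(t,\cdot)|$ over $I$. Its estimate and deficit are written $\hat x_I$ and $\Delta_I(x)$. We also put $R=\omega_+/\omega_-$ and $I^*=[\omega_-/2,\,2\omega_+]$.

### C. Statement of the Problem

To compare an arbitrary signal with the model, the conditions (3) are replaced by their power-weighted integrals.

**Definition 1: The Modulation Cost.** The *modulation energy* of a square-integrable $C^3$ signal $z(t)\in\mathbb C^N$ is

$$J(z)=\sum_{q=1}^3\int_{z\ne0}\Big(\frac P{\omega_z}\Big)^{2q}|\tilde z_q|^2\,dt.\tag{7}$$

The *modulation cost* of $x$ in the band $I$ is

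$$K_I(x)=\inf_z\big\{\|x-z\|^2+J(z)\big\},\tag{8}$$

taken over those $z$ with $\omega_z\in I$ wherever $z\neq0$.

The signal $z$ may vanish over intervals, and it need not be analytic, although its energy at negative frequencies is at most $\|x-z\|^2$. The problem is to relate the cost (8), a nonconvex minimum over all oscillations, to the deficit (6), which is read directly from the transform.

## III. The Energy of a Ridge

In this section the deficit is shown to be nonnegative. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that this holds in both directions. Here and in Appendix A the constants are absolute.

### A. The Energy Inequality

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ with the following property. If $P\ge1$ and $0\le\epsilon\le\epsilon_0$, then for every $N$ and every finite-energy analytic signal,*

$$\int_{-\infty}^\infty\sup_{\zeta>0}|w(t,\zeta)|^2\,dt\;\le\;\int_{-\infty}^\infty|x(t)|^2\,dt.\tag{9}$$

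*The constant one cannot be reduced. For a Morse wavelet with $\beta<(5\gamma-6)/9$ the inequality is false, already for $N=1$.*

The scale in (9) is chosen freely at each instant after inspecting the data, yet this freedom never increases the total energy. The proof occupies the rest of the section.

### B. The Signal Seen from One Instant

For a function $f$ of the variable $u=P\log\omega$, define

$$\mu_t[f]=\frac1{2\pi}\int_0^\infty f(P\log\omega)X(\omega)e^{i\omega t}d\omega.\tag{10}$$

The vector-valued distribution $\mu_t$ will be called the *state* at time $t$. Writing $f^v(u)=f(u-v)$, we have $w(t,e^{v/P})=\mu_t[p^v]$. The state of a pure oscillation is a point mass $a\delta_u$, where $a$ is its present value.

The signal $x_\nu(t)=\mu_t[e^{i\nu u}]$ is the output of an all-pass filter, so $\|x_\nu\|=\|x\|$. For any probability density $\kappa$, therefore,

$$\|\mu\|_\kappa^2\equiv\int\kappa(\nu)\,\big|\mu[e^{i\nu u}]\big|^2d\nu\quad\text{satisfies}\quad\int\|\mu_t\|_\kappa^2\,dt=\|x\|^2.\tag{11}$$

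Let $\kappa_G$ be the standard Gaussian density. For $s=6,7$, let $\kappa_s$ be the density proportional to $(25+\nu^2)^{-s}$, with norm $\|\cdot\|_s$.

In each channel, $\|\cdot\|_s$ is equivalent to the norm dual to the Sobolev space $H^s$. Thus $|\mu[f]|\lesssim\|f\|_{H^s}\|\mu\|_s$, and multiplication by a bounded function with $s$ bounded derivatives is a bounded operation. A point mass has norm $|a|$, and the inner product of $a\delta_v$ with $\mu$ is $a^H\mu[k_s^v]$. Here $k_s(u)=\int\kappa_s(\nu)e^{i\nu u}d\nu$ is an even $C^{2s-2}$ function, equal to $e^{-5|u|}$ times a polynomial in $|u|$.

### C. The Lognormal Wavelet

Fix a curve and put $v(t)=P\log\zeta(t)$. If $f(u)=\int\hat f(\nu)e^{i\nu u}d\nu$, then

$$\mu_t[f^{v(t)}]=\int\hat f(\nu)\,e^{-i\nu v(t)}x_\nu(t)\,d\nu.\tag{12}$$

Each signal $e^{-i\nu v(t)}x_\nu(t)$ has energy $\|x\|^2$. This gives the bound $\|\hat x_\zeta\|\le\|x\|\int|\hat p|$, as in [10].

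Let $c(t)=\mu_t[p_0^{v(t)}]$ be the lognormal estimate along the curve. Let $g_t=\mu_t-c(t)\delta_{v(t)}$ be the part of the state that it leaves unexplained, and set

$$D_\kappa=\int\|g_t\|_\kappa^2\,dt=\int\kappa(\nu)\,\big\|e^{-i\nu v}x_\nu-c\big\|^2d\nu.\tag{13}$$

We write $D_G$, $D_6$, and $D_7$ for the three densities above. Since $\hat p_0=\kappa_G$, equation (12) exhibits $c$ as a mean, and $D_G$ is the corresponding variance. Hence

$$D_G=\|x\|^2-\|c\|^2,\tag{14}$$

which proves the inequality along every curve when $\epsilon=0$.

### D. The Morse Wavelets

For $\epsilon>0$ the profile is not even. Then $\hat p$ is not nonnegative, $\int|\hat p|>1$, and the preceding argument fails. Continuity in $\epsilon$ does not repair it. At each time, the change in $|\hat x_\zeta|^2$ is of first order in $g_t$, while the margin (14) is of second order and may be arbitrarily small. The following cancellation is needed.

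**Lemma 1.** *Let $P\ge1$, and let $d$ be a real $C^9$ function with $d(0)=d'(0)=0$ and $\|d\|_*\equiv\max_{j\le9}\sup_ue^{4|u|}|d^{(j)}(u)|<\infty$. Then for every curve,*

$$\Lambda(d)\equiv\Re\int c(t)^H\mu_t[d^{v(t)}]\,dt\quad\text{satisfies}\quad|\Lambda(d)|\lesssim\|d\|_*D_7.\tag{15}$$

The proof is in Appendix A. The lemma is used twice.

First, expanding the square in (13) and using (12) and (14) gives
$$D_6=D_G-2\Lambda(k_6-p_0)\le D_G+CD_7.$$
For every $\theta>0$ there is a $C_\theta$ with $\kappa_7\le\theta\kappa_6+C_\theta\kappa_G$. Since $D_6\le4\|x\|^2$ is finite, a small $\theta$ gives $D_6\lesssim D_G$. Thus

$$D_G\asymp D_7\asymp D_6.\tag{16}$$

Second, take $d=p_\epsilon-p_0$ with $\epsilon\le1/20$. Write $p_\epsilon=e^{-Q}$, where
$$Q=u^2\int_0^1(1-s)e^{\epsilon us}ds\;\ge\;\frac{u^2}{2+\epsilon|u|}\;\ge\;10|u|-400.$$
For $j\le9$, the derivative $\partial_\epsilon\partial_u^jp_\epsilon$ is $e^{-Q}$ times a sum of products of at most ten factors, each $O((1+|u|)^3e^{\epsilon|u|})$. Therefore $\|d\|_*\lesssim\epsilon$.

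Because $d(0)=0$, we have $\hat x_\zeta-c=g_t[d^{v(t)}]$. Expanding $\|\hat x_\zeta\|^2$ about $c$ then gives

$$\|\hat x_\zeta-c\|^2\lesssim\epsilon^2D_7,\qquad\Delta(x,\zeta)=D_G-2\Lambda(d)-\|\hat x_\zeta-c\|^2=\big(1+O(\epsilon)\big)D_G.\tag{17}$$

Choose $\epsilon_0\le 1/20$ so that the last factor lies between $1/2$ and $2$. The deficit is then nonnegative for every curve. Apply this to the curve that maximizes $|w|$ over a finite set of frequencies, and let the set increase to a dense one. This proves (9).

### E. Sharpness, and the Failure for Short Wavelets

A finite sum of pure oscillations may be multiplied by a slowly varying band-limited envelope to give it finite energy. By (12) and dominated convergence, the estimate along any curve is then multiplied by the same envelope, with a relative error that vanishes as the envelope lengthens. It therefore suffices to compare mean powers. A single pure oscillation gives equality, so the constant in (9) is sharp.

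Now write $\phi(v)=p(Pv)$, so that $\phi(0)=1$, $\phi'(0)=0$, and $\phi''(0)=-P^2$. For $0<\Omega<1$ and real $a_\pm$, consider
$$x(t)=e^{it}\Big(1+\theta\sum_\pm a_\pm e^{\pm i\Omega t}\Big),\qquad\zeta(t)=e^{-\theta\cos\Omega t}.$$
Let $\phi_\pm$ and $\phi'_\pm$ denote values at $v=\log(1\pm\Omega)$. The mean of $|\hat x_\zeta|^2-|x|^2$ is
$$\theta^2\Big[-\frac{P^2}2+\sum_\pm\big(a_\pm\phi_\pm'-a_\pm^2(1-\phi_\pm^2)\big)\Big]+O(\theta^3).$$
The best choice of $a_\pm$ makes each summand equal to $\phi_\pm'^2/[4(1-\phi_\pm^2)]$. From (5),
$$\frac{\phi'(v)^2}{1-\phi(v)^2}=P^2\Big[1+\frac{2\gamma}3v+\Big(\frac{5\gamma^2}{18}-\frac{P^2}2\Big)v^2+O(v^3)\Big].$$
The coefficient of $\theta^2$ is therefore
$$\frac{\gamma P^2\Omega^2}4\Big(\frac{5\gamma-6}9-\beta\Big)+O(\Omega^3).$$
This is positive for small $\Omega$ when $\beta<(5\gamma-6)/9$, which completes the proof of Theorem 1. In particular, some lower bound on $\beta/\gamma$ is necessary.

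## IV. From Ridges to Oscillations

In this section the deficit is compared with the modulation cost, first for one oscillation and then for several.

### A. The Converse Theorem

**Theorem 2.** *Let $P\ge1$ and $0\le\epsilon\le\epsilon_0$, and let $I$ be a band. For every finite-energy analytic signal and every curve with values in $I$,*

$$K_{I^*}(x)+\|\hat x_\zeta-x\|^2\le C\,\Delta(x,\zeta).\tag{18}$$

*For the ridge in $I$, moreover,*

$$C^{-1}K_{I^*}(x)\le\Delta_I(x)\le C\,K_I(x).\tag{19}$$

*The constant $C$ depends only on $R$.*

No continuity of the curve is assumed in (18). The smoothness of an underlying oscillation is deduced from the energy alone.

### B. Several Oscillations

Fix an integer $M\ge1$ and a separation $L>0$. Let $K^M_{I,L}(x)$ be the infimum of
$$\Big\|x-\sum_{l=1}^Mz_l\Big\|^2+\sum_{l=1}^MJ(z_l).$$
Each $z_l$ is as in Definition 1, and for $l\neq l'$ we require $P|\log(\omega_{z_l}/\omega_{z_{l'}})|\ge L$ whenever both signals are nonzero. Such a family will be said to have *type* $(I,L)$.

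Neighboring ridges leak into one another, so their energies cannot simply be added. Instead the transform at each time is fitted by that of at most $M$ pure oscillations:

$$E^M_{I,L}(x)=\frac1{\int p^2}\int\min\int\Big|w(t,e^{v/P})-\sum_la_l\,p(u_l-v)\Big|^2dv\,dt.\tag{20}$$

The minimum is over vectors $a_l\in\mathbb C^N$ and over points $u_l$ that are at least $L$ apart and satisfy $e^{u_l/P}\in I$. The admissible points range over a compact set, so a measurable minimizer exists. Put $\hat x(t)=\sum_la_l(t)$.

**Theorem 3.** *For every Morse or lognormal wavelet with $P\ge1$, and every finite-energy analytic signal,*

$$C^{-1}\Big(K^M_{I^*,L/2}(x)+\|\hat x-x\|^2\Big)\le E^M_{I,L}(x)\le C\,K^M_{I,L}(x).\tag{21}$$

*The constant depends only on $R$, $M$, $L$, and an upper bound for $\epsilon$.*

### C. Line Models

A *line model* of type $(I,L)$ is a measurable family $m_t=\sum_la_l(t)\delta_{u_l(t)}$ of at most $M$ point masses, located as in (20). Its misfit is
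$$D_\kappa(m)=\int\|\mu_t-m_t\|_\kappa^2\,dt.$$
Both theorems follow from three lemmas, proved in Appendices B–D. From here on, except in Appendix A, constants may depend on $R$, $M$, and $L$.

**Lemma 2.** *Let $\{u_l\}$ and $\{v_l\}$ each consist of at most $M$ points that are at least $L$ apart. Pair a point of one set with a point of the other if their distance is less than $L/4$. If $\kappa$ is a probability density with finite second moment, then*

$$\int\kappa\,\Big|\sum a_le^{i\nu u_l}-\sum b_le^{i\nu v_l}\Big|^2d\nu\asymp\sum_{\rm pairs}\Big(|a-b|^2+(|a|^2+|b|^2)|u-v|^2\Big)+\sum_{\rm unpaired}|a|^2+\sum_{\rm unpaired}|b|^2,\tag{22}$$

*with constants depending only on $\kappa$, $M$, and $L$.*

**Lemma 3.** *Let $P\ge1$, and let $z_1,\dots,z_M$ have type $(I,L)$. The line model with masses $z_l(t)\neq0$ at the points $P\log\omega_{z_l}(t)$ satisfies*
$$D_6(m)\lesssim\Big\|x-\sum z_l\Big\|^2+\sum J(z_l).$$

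**Lemma 4.** *Let $P\ge1$, and let $m$ be a line model of type $(I,L)$ with $D_7(m)<\infty$. There are $z_1,\dots,z_M$ of type $(I^*,L/2)$ such that*
$$\Big\|x-\sum z_l\Big\|^2+\sum J(z_l)+\Big\|x-\sum a_l\Big\|^2\lesssim D_7(m).$$

### D. Derivation of the Theorems

For Theorem 2, take $M=L=1$ and $m_t=c(t)\delta_{v(t)}$. By (16) and (17), $D_7(m)\lesssim\Delta(x,\zeta)$ and $\|\hat x_\zeta-c\|^2\lesssim\Delta(x,\zeta)$. Lemma 4 then gives (18), and with it the left side of (19).

For the right side, let $z$ be admissible in (8). Take $\zeta=\omega_z$ where $z\neq0$, and $\zeta=\omega_-$ elsewhere. Since the mean $c$ minimizes the Gaussian misfit, Lemma 3 gives
$$\Delta_I(x)\le\Delta(x,\zeta)\le2D_G(c\delta_v)\le2D_G(z\delta_v)\lesssim D_6(z\delta_v)\lesssim\|x-z\|^2+J(z).$$
This proves Theorem 2.

For Theorem 3, Plancherel's theorem in $v$ shows that $E^M_{I,L}(x)=\min_mD_\kappa(m)$, where $\kappa$ is proportional to $|\hat p|^2$. For $\epsilon>0$, $|\hat p(\nu)|$ is proportional to $|\Gamma(\epsilon^{-2}-i\nu/\epsilon)|$, which has no zeros. Also $p_\epsilon$ depends continuously on $\epsilon\ge0$ in the Schwartz class. Hence, uniformly for bounded $\epsilon$, we have $\kappa\lesssim\kappa_6$, and $\kappa$ is bounded below on compact sets. The right side of (21) now follows from Lemma 3.

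For the left side, let $m$ be the minimizing model. Apply Lemma 2 with separation $L/2$, once with $\kappa_6$ and once with the uniform density on $[0,1]$. This shows that

$$\|m_t-m'_t\|_6\lesssim\|m_t-m_t'\|_\kappa\tag{23}$$

for any model $m'$ of type $(I^*,L/2)$. The choice $m'=0$ shows that $D_6(m)$ is finite.

Next, let $m'$ be the line model of the oscillations supplied by Lemma 4. By Lemma 3, $D_6(m')\lesssim D_7(m)$. The triangle inequality and (23) give
$$D_6(m)\lesssim D_6(m')+D_\kappa(m)\lesssim D_7(m)+D_\kappa(m).$$
Since $\kappa_7\le\theta\kappa_6+C_\theta\kappa$ for every $\theta>0$, the term $D_7(m)$ can be absorbed. Thus $D_7(m)\lesssim D_6(m)\lesssim D_\kappa(m)$, and Lemma 4 completes the proof.

## V. Application

This section draws three consequences for the use of ridges. The wavelet is as in Theorem 2, and the constants depend only on $R$.

### A. What an Observed Ridge Certifies

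Suppose a curve in $I$ carries a fraction $1-\eta$ of the signal energy. The curve may be defined on only part of the record, as the ridges of [1] are, because extending it can only reduce the deficit. By Theorem 2 there is an oscillation $z$ with frequency in $I^*$ and
$$\|x-z\|^2+J(z)\le C\eta\|x\|^2.$$
Let $\delta\le1/P$. Wherever one of the conditions (3) fails, the integrand of (7) exceeds $(P\delta)^6|z|^2$. Hence $z$ satisfies (3) except at times that together carry energy at most $C\eta(P\delta)^{-6}\|x\|^2$.

If the relative bias $\|\hat x_\zeta-x\|/\|x\|$ equals $b$, then $\eta\le2b$. Thus a small bias implies that the signal is close to a weakly modulated oscillation, which is a converse of the main conclusion of [1].

### B. Recovery under Arbitrary Contamination

Let $x=z+r$, where $z$ is admissible in (8) and $r$ has finite energy. Theorem 2 gives

$$\|\hat x_I-z\|^2\le C\big(J(z)+\|r\|^2\big).\tag{24}$$

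The ridge may break or jump without affecting this bound.

If $z$ is analytic, only the contamination passed by the wavelet need be counted. Let $w_r$ be the transform of $r$, put $\varrho^2=\int\max_I|w_r|^2dt$, and let $\zeta$ be the ridge of $x$. The maximizing property of $\zeta$ gives $\|\hat z_\zeta\|\ge\|\hat z_I\|-2\varrho$. Theorem 1 then gives $\Delta(z,\zeta)\le\Delta_I(z)+4\varrho\|z\|$. Applying Theorem 2 to $z$, we obtain

$$\|\hat x_I-z\|^2\le C\big(J(z)+\varrho\|z\|+\varrho^2\big).\tag{25}$$

### C. Global Fitting

The proof of Lemma 4 is constructive. It selects one fit in each time cell and joins neighboring fits. Applied to the lognormal estimate along the ridge, it returns an oscillation with frequency in $I^*$ and cost at most $C\,K_I(x)$. Thus, with this widening of the band, the nonconvex problem (8) is solved to within a constant factor without any search over paths.

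## VI. Conclusion

For long Morse wavelets, the ridge estimate never has more energy than the signal. Within a fixed band, the energy it misses is controlled from both sides by the misfit and modulation energy of the best-fitting oscillation. The deviation vectors introduced in [1] to describe the bias therefore also characterize the signals on which the method succeeds, uniformly in the number of channels.

Some limits remain. The constant $\epsilon_0$ has not been computed. The wavelets used in the application of [1], with $\gamma=3$ and $\beta=3$ or $8$, are covered by Theorem 3, but it is not decided here whether they satisfy (9). Theorems 2 and 3 are restricted to bounded bands, and Theorem 3 does not treat crossing frequencies.

## Appendix A: Cancellation of the First-Order Term

Here Lemma 1 is proved. For a fixed curve, both sides of (15) are continuous in $x$ by (12). We may therefore assume that $X$ is smooth, nonzero, and compactly supported in $(0,\infty)$. We also take $\|d\|_*=1$.

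Put $\lambda(u)=P(e^{u/P}-1)$ and $h=d/\lambda$. For $P\ge1$, the function $\lambda$ and its derivatives are bounded by $e^{|u|}$, while $u/\lambda(u)$ and its derivatives are $O(1+|u|)$. It follows that $h(0)=0$, and that $h$ and its first eight derivatives are $O(e^{-4|u|})$.

Fix a reference level $r\in\mathbb R$ and measure $u$ from $r$. The state is then $\mu=c\delta_\alpha+g$, with $\alpha=v(t)-r$. A dot denotes $Pe^{-r/P}\partial_t$, so that
$$\dot\mu=i(P+\lambda)\mu.$$
The term $iP\mu$ drops out of every Hermitian form. The curve itself is never differentiated.

*Localization.* Define
$$y=\operatorname{sech}^2(u)\,\mu,\qquad y_0=\operatorname{sech}^2(\alpha)\,c\,\delta_\alpha,\qquad Y=\|y\|_7>0,\qquad n=\|\operatorname{sech}(u)\,g\|_7.$$
Then

$$\|y-y_0\|_7\lesssim n,\qquad\|y_0\|_7\lesssim Y.\tag{26}$$

The second bound holds because $c=y[\cosh^2(u)\,p_0^\alpha]$ and $\cosh u\le e^{|u-\alpha|}\cosh\alpha$. A bounded Hermitian form in $y$ that vanishes on all point masses will be called a *null form*. By (26), every null form is $O(Yn)$.

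The rate of change of $Y^2$ obeys the same bound. Indeed, $\lambda y=\lambda\operatorname{sech}^2(u)g+\lambda(\alpha)y_0$ and $\Re\langle y_0,iy_0\rangle=0$, so
$$\tfrac12(Y^2)^{\displaystyle\cdot}=\Re\big\langle y,\,i\lambda\operatorname{sech}^2(u)g\big\rangle+\lambda(\alpha)\,\Re\big\langle\operatorname{sech}^2(u)g,\,iy_0\big\rangle.$$
The first term is $O(Yn)$, since $\lambda\operatorname{sech}u$ is bounded together with its derivatives. The inner product in the second term is at most a constant times
$$\|y_0\|_7\;n\;\|\operatorname{sech}(u)\,k_7^\alpha\|_{H^7}\lesssim Yn\,e^{-|\alpha|}.$$
As $|\lambda(\alpha)|\le e^{|\alpha|}$, we conclude that

$$\big|(Y^2)^{\displaystyle\cdot}\big|\lesssim Yn.\tag{27}$$

*A total derivative.* For real $\sigma$, set
$$G(\sigma)=\mu[p_0^\sigma],\qquad H(\sigma)=\mu[h^\sigma],\qquad A(\sigma)=e^{-\sigma/P}\,\Im\{G(\sigma)^HH(\sigma)\}.$$
Using $\lambda(u)-\lambda(\sigma)=e^{\sigma/P}\lambda(u-\sigma)$ and $\lambda h=d$, we find at fixed $\sigma$ that

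$$\dot A(\sigma)=F(\sigma)\equiv\Re\big\{G(\sigma)^H\mu[d^\sigma]-\mu[(\lambda p_0)^\sigma]^HH(\sigma)\big\}.\tag{28}$$

All the profiles are real, so $A$ and $F$ vanish for every $\sigma$ when $\mu$ is a point mass. For $\sigma$ in a bounded interval, these profiles and their $\sigma$-derivatives remain bounded in $H^7$ after multiplication by $\cosh^2u$. Hence $A$, $F$, and their $\sigma$-derivatives are null forms, and on such an interval

$$|A|+|A'|+|F|+|F'|\lesssim Yn.\tag{29}$$

*A smooth substitute for the curve.* Let $\chi$ be smooth and nondecreasing, equal to zero on $[0,1/4]$ and to one on $[1/2,\infty)$. Define the weight and the reassigned location
$$b=\chi\Big(\frac{|G(0)|^2}{Y^2}\Big),\qquad\hat\alpha=\frac{\Re\{G(0)^HG'(0)\}}{|G(0)|^2}.$$
Products containing $b$ are taken to be zero where $b=0$. On the support of $b$ we have $|G(0)|\ge Y/2$, so $|\hat\alpha|\le C_0$ for an absolute constant $C_0$.

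The rates of change of $|G(0)|^2$ and $\Re\{G(0)^HG'(0)\}$ are null forms. Together with (27), this gives

$$|\dot b|+|\dot{\hat\alpha}|\lesssim n/Y\tag{30}$$

on the support of $b$.

For a nonzero point mass at $\alpha$, the reassigned location is exactly $\alpha$, and the weight is
$$b_0(\alpha)=\chi\big(e^{-\alpha^2}\cosh^4\alpha\big).$$
The function $b_0$ is supported in $[-C_0,C_0]$ and has a positive integral.

Let $f$ satisfy $|f|+|f'|\le1$ on $[-C_0,C_0]$. As a function of $y$, the quantity $bf(\hat\alpha)$ is bounded and has gradient $O(1/\|y\|_7)$. If $\|y-y_0\|_7\le Y/2$, we integrate this gradient along the segment from $y$ to $y_0$. Otherwise $n\gtrsim Y$. In both cases,
$$|bf(\hat\alpha)-b_0(\alpha)f(\alpha)|\lesssim n/Y.$$
Apply this to the function $F$ of the actual state, normalized by means of (29). The result is

$$|bF(\hat\alpha)-b_0(\alpha)F(\alpha)|\lesssim n^2.\tag{31}$$

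*Integration.* The storage function is $S=bA(\hat\alpha)$, which is continuously differentiable in time. By (28)–(31),
$$\dot S=bF(\hat\alpha)+\dot b\,A(\hat\alpha)+b\,\dot{\hat\alpha}\,A'(\hat\alpha)=b_0(\alpha)F(\alpha)+O(n^2).$$
The right side is integrable in time, and so is $|S|\lesssim Y^2$, by (11). Thus $\int\dot S\,dt=0$, and

$$\Big|\int b_0\big(v(t)-r\big)F(\alpha)\,dt\Big|\lesssim\int n^2dt.\tag{32}$$

The value $F(\alpha)$ does not depend on the reference level $r$. Since $G(\alpha)=c$, and since $\lambda p_0$ and $h$ vanish at zero,
$$F(\alpha)=\Re\{c^H\mu[d^\alpha]\}-\Re\{g[(\lambda p_0)^\alpha]^Hg[h^\alpha]\}=\Re\{c^H\mu[d^\alpha]\}+O(\|g\|_7^2).$$

Finally, integrate (32) over $r$. Plancherel's theorem in $r$ gives $\int n^2dr\lesssim\|g\|_7^2$, because the convolution of $\kappa_7$ with $|\widehat{\operatorname{sech}}|^2$ is $O(\kappa_7)$. Therefore $|\Lambda(d)|\int b_0\lesssim D_7$, which is (15).

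## Appendix B: Matching Two Sets of Lines

To prove Lemma 2, note that each point belongs to at most one pair, and that points not paired with each other are at least $L/4$ apart.

Associate with each unpaired point its exponential. Associate with each pair the two functions $e^{i\nu u}$ and $(e^{i\nu v}-e^{i\nu u})/(v-u)$, the latter being read as $i\nu e^{i\nu u}$ when $u=v$. The Gram matrix of these functions in $L^2(\kappa)$ is bounded above, because $\kappa$ has a finite second moment.

It is also bounded below, uniformly over configurations. Given any sequence of configurations, pass to a subsequence in which the pairing is fixed and every difference of points either converges or diverges. Groups of points at diverging distances become orthogonal, by the Riemann–Lebesgue lemma. Within a group, after a common exponential factor is removed, the functions converge in $L^2(\kappa)$. Their limits are linearly independent exponential polynomials, since only paired points can merge. Hence the smallest eigenvalue cannot tend to zero.

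The coordinates of $ae^{i\nu u}-be^{i\nu v}$ in this system are $a-b$ and $-b(v-u)$. Summing over channels and using $|u-v|<L/4$ gives (22).

## Appendix C: From Oscillations to a Line Model

Here Lemma 3 is proved. In this appendix and the next, time is rescaled so that $I=[1,R]$. Let $B(\omega)$ be a fixed smooth function, compactly supported in $(0,\infty)$ and equal to one on $I$. The corresponding filter is denoted by $\mathcal B$.

Consider one component $z$. Put $\zeta=\omega_z$ and $\rho=P|\tilde z_1|+P^2|\tilde z_2|$ where $z\ne0$, and put $\zeta=1$ and $\rho=0$ elsewhere. Then $\|\rho\|^2\lesssim J(z)$. Define
$$r_t(\tau)=z(t+\tau)-e^{i\zeta(t)\tau}z(t).$$

On the interval between $t$ and $t+\tau$, let $z_{\min}$ be the minimum of $|z|$, and let $V_q$ be the integral of $|\tilde z_q|$ over the part where $z\neq0$. By (2), $|z|\le z_{\min}+V_1$ on this interval. If $z_{\min}=0$, it follows that $|r_t(\tau)|\le2V_1$.

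Otherwise put $\Phi=\int_t^{t+\tau}\omega_z$, so that $|z(t+\tau)-e^{i\Phi}z(t)|\le V_1$. Using (2) again,
$$|z(t)|\,\big|e^{i\Phi}-e^{i\zeta(t)\tau}\big|\le2V_1+z_{\min}|\tau|\int|\omega_z'|\le2V_1+|\tau|V_2.$$
In both cases $|r_t(\tau)|\le3V_1+|\tau|V_2$. Minkowski's inequality then gives

$$\int|r_t(\tau)|^2dt\lesssim(1+|\tau|/P)^4J(z).\tag{33}$$

For a test function $f$, let $W_f(\tau)$ be the kernel with $\int W_f(\tau)e^{i\omega\tau}d\tau=B(\omega)f(P\log\omega)$. Let $\mu_t^z$ be the state of the analytic signal $\mathcal Bz$, and put $v=P\log\zeta$. Since $B(\zeta)=1$,

$$\big(\mu^z_t-z(t)\delta_{v(t)}\big)[f]=\int W_f(\tau)\,r_t(\tau)\,d\tau.\tag{34}$$

For $f=1$ the kernel is a fixed Schwartz function, so (33) gives $\|\mathcal Bz-z\|^2\lesssim J(z)$.

For general $f$, we use $P^{-1}\partial_\omega=\omega^{-1}\partial_u$ and $d\omega=\omega\,du/P$. Plancherel's theorem gives
$$\int(1+|\tau|/P)^{12}|W_f|^2d\tau\lesssim P^{-1}\|f\|_{H^6}^2.$$
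Applying the Cauchy–Schwarz inequality to (34) in each channel, we obtain
$$\big\|\mu_t^z-z(t)\delta_{v(t)}\big\|_6^2\lesssim\frac1P\int(1+|\tau|/P)^{-12}|r_t(\tau)|^2d\tau.$$
By (33), the time integral of the right side is $O(J(z))$.

The difference $\mu_t-m_t$ is the sum of $M$ such terms and the state of $x-\sum\mathcal Bz_l$. By (11), the latter contributes
$$\Big\|x-\sum\mathcal Bz_l\Big\|^2\lesssim\Big\|x-\sum z_l\Big\|^2+\sum J(z_l).$$
This proves the lemma.

## Appendix D: From a Line Model to Oscillations

Here Lemma 4 is proved. Put $g_t=\mu_t-m_t$ and $\zeta_l=e^{u_l/P}$. The model at time $t$ continues as a sum of tones $T_t$, with local error $e(t)$:
$$T_t(t+\tau)=\sum_la_l(t)e^{i\zeta_l(t)\tau},\qquad e(t)^2=\frac1P\int_{-2P}^{2P}|x(t+\tau)-T_t(t+\tau)|^2d\tau.$$

*Local approximation.* The state of $x-\mathcal Bx$ is $(1-B)\mu_t=(1-B)g_t$. As a function of $u$, $B$ has derivatives bounded uniformly for $P\ge1$. Hence (11) gives $\|x-\mathcal Bx\|^2\lesssim D_7(m)$.

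The remaining part of the error is
$$\mathcal Bx(t+\tau)-T_t(t+\tau)=g_t[B(\omega)e^{i\omega\tau}],\qquad\omega=e^{u/P}.$$
Let $\varphi$ be a scalar function supported in $[-2P,2P]$, and put $f(u)=P^{-1}B(\omega)\int\varphi(\tau)e^{i\omega\tau}d\tau$. Each $u$-derivative introduces only bounded factors, such as $\omega\tau/P$. Plancherel's theorem therefore gives $\|f\|_{H^7}^2\lesssim P^{-1}\int|\varphi|^2$. By duality in each channel, this part contributes $O(\|g_t\|_7^2)$ to $e(t)^2$. Thus

$$\int e(t)^2dt\lesssim D_7(m).\tag{35}$$

*Linking.* In each cell $Q_j=[jP,(j+1)P]$, choose a time $t_j$ at which $e^2$ is no larger than its mean over the cell. Write $T_j=T_{t_j}$ and $e_j=e(t_j)+e(t_{j+1})$. Then $P\sum e_j^2\lesssim D_7(m)$, and both $T_j$ and $T_{j+1}$ are within $e_j$ of $x$ in root mean square on $Q_j$.

Apply Lemma 2 to $T_j-T_{j+1}$, with $\nu=t/P-j$ uniform on $[0,1]$. The exponents $P\zeta_l$ of each sum are at least $L$ apart, because $\zeta_l\ge1$. Every unpaired tone therefore has amplitude $O(e_j)$. Every pair of tones $ae^{i\zeta(t-jP)}$ and $be^{i\zeta'(t-jP)}$ satisfies

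$$|a-b|+P|\zeta-\zeta'|\,(|a|+|b|)\lesssim e_j.\tag{36}$$

Call a pair *linked* if $e_j<\eta|a|$, where $\eta$ is a small constant. All tones outside linked pairs have amplitude $O(e_j)$.

Now define components on $Q_j$, using fixed smooth real ramps rescaled to the cell and constant near its ends and its midpoint.

- A linked pair is cross-faded from its first tone to its second.
- Each other tone of $T_j$ is faded out over the first half of the cell.
- Each other tone of $T_{j+1}$ is faded in over the second half.

Near the point $jP$, the components are exactly the tones of $T_j$. Linked tones keep their label from one cell boundary to the next, and the others take unused labels. This produces $M$ smooth signals $z_l$. They are square integrable, by Lemma 2 applied to each $T_j$ alone.

*The cost.* A fading component is a real multiple of one tone. Its joint frequency is that of the tone, and $P^q|\tilde z_q|\lesssim e_j$.

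For a linked component put $Z=e^{-i\zeta(t-jP)}z$. By (36),
$$|Z-a|+\sum_{q=1}^3P^q|Z^{(q)}|\lesssim e_j<\eta|a|.$$
For small $\eta$, this gives $|Z|\asymp|a|$ and
$$|\omega_z-\zeta|\le\frac{|Z'|}{|Z|}\lesssim\frac{e_j}{P|a|}<\frac\eta P.$$
The Leibniz rule in (1) then yields $P^q|\tilde z_q|\lesssim e_j$ in this case also.

On the first half of the cell, the nonzero components have frequencies within $O(\eta/P)$ of distinct tones of $T_j$. On the second half, the same holds with $T_{j+1}$. For small $\eta$, the family therefore has type $(I^*,L/2)$. Since $|\sum z_l-T_j|\lesssim e_j$ on $Q_j$, summing over cells gives
$$\Big\|x-\sum z_l\Big\|^2+\sum J(z_l)\lesssim P\sum_je_j^2\lesssim D_7(m).$$

Lastly, for $t\in Q_j$, the sums $T_t$ and $T_j$ differ by at most $e(t)+e_j$ in root mean square on $Q_j$. By (22), their difference is $O(e(t)+e_j)$ at every point of the cell. At the point $t$ itself, this reads
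$$\Big|\sum_la_l(t)-T_j(t)\Big|\lesssim e(t)+e_j.$$
Squaring, integrating, and using (35) gives $\|x-\sum a_l\|^2\lesssim D_7(m)$, which completes the proof.

## References

[1] J. M. Lilly and S. C. Olhede, "Analysis of modulated multivariate oscillations," *IEEE Trans. Signal Process.*, vol. 60, pp. 600–612, 2012.

[2] N. Delprat, B. Escudié, P. Guillemain, R. Kronland-Martinet, P. Tchamitchian, and B. Torrésani, "Asymptotic wavelet and Gabor analysis: Extraction of instantaneous frequencies," *IEEE Trans. Inf. Theory*, vol. 38, pp. 644–664, 1992.

[3] J. M. Lilly and S. C. Olhede, "On the analytic wavelet transform," *IEEE Trans. Inf. Theory*, vol. 56, pp. 4135–4156, 2010.

[4] I. Daubechies, J. Lu, and H.-T. Wu, "Synchrosqueezed wavelet transforms: An empirical mode decomposition-like tool," *Appl. Comput. Harmon. Anal.*, vol. 30, pp. 243–261, 2011.

[5] G.-R. Liu, Y.-C. Sheu, and H.-T. Wu, "Probabilistic analysis for scalogram ridges in signal processing," arXiv:2501.00270.

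[6] S. Chand, J. Nolen, and H.-T. Wu, "On spectral interference of the short-time Fourier transform and its nonlinear variations," arXiv:2601.10910.

[7] R. A. Carmona, W. L. Hwang, and B. Torrésani, "Characterization of signals by the ridges of their wavelet transforms," *IEEE Trans. Signal Process.*, vol. 45, pp. 2586–2590, 1997.

[8] S. Chen, X. Dong, Z. Peng, W. Zhang, and G. Meng, "Nonlinear chirp mode decomposition: A variational method," *IEEE Trans. Signal Process.*, vol. 65, pp. 6024–6037, 2017.

[9] N. ur Rehman and H. Aftab, "Multivariate variational mode decomposition," *IEEE Trans. Signal Process.*, vol. 67, pp. 6039–6052, 2019.

[10] M. Cowling and G. Mauceri, "On maximal functions," *Rend. Sem. Mat. Fis. Milano*, vol. 49, pp. 79–87, 1979.

[11] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

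[12] E. Chassande-Mottin, I. Daubechies, F. Auger, and P. Flandrin, "Differential reassignment," *IEEE Signal Process. Lett.*, vol. 4, pp. 293–294, 1997.

[13] R. J. McAulay and T. F. Quatieri, "Speech analysis/synthesis based on a sinusoidal representation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, pp. 744–754, 1986.

[14] D. Ullrich, "Divided differences and systems of nonharmonic Fourier series," *Proc. Amer. Math. Soc.*, vol. 80, pp. 47–57, 1980.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Berlin: Springer, 1993.

[16] J. M. Lilly and S. C. Olhede, "Generalized Morse wavelets as a superfamily of analytic wavelets," *IEEE Trans. Signal Process.*, vol. 60, pp. 6036–6041, 2012.
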